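\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathpazo,enumitem}
\usepackage[round]{natbib}

\newcommand{\G}{{\Gamma}}
\newcommand{\SR}{\mathbb{R}}
\newcommand{\SZ}{\mathbb{Z}}
\newcommand{\Ep}{\mathbb{E}_p}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cK}{{\cal K}}

\theoremstyle{plain}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}

\title{\bf Recovering the Network from Myerson Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a communication graph can be recovered from the Myerson interactions of small coalitions. For every given strictly convex game, we prove that the interactions of pairs and triples determine the graph among all graphs on the player set. For a strictly superadditive game and a 3-connected graph, we give a formula that reads the edges off the network-induced interactions of triples. Two constructions mark the limits of these results. There are a symmetric strictly convex game and a non-complete 3-connected graph whose network-induced interaction vanishes on all players and all pairs. Moreover, for every $k$ there are a strictly superadditive game and two different 2-connected graphs whose Myerson interactions agree up to order $k$.
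\end{abstract}


\section{Introduction}
\label{sec:intro}

Interaction indices summarise a cooperative game by stating which players complement each other and which are substitutes. The idea goes back to \cite{Ow72} for pairs, and \cite{GrRo99} developed it for coalitions of any size. The full list of Shapley interactions is equivalent to the game, but in practice only small coalitions are examined. It is therefore important to know what this part of the list reveals.

When the unknown is the game, it reveals rather little. \cite{KlWe85} described the games that share a Shapley value, and \cite{AmDeGi03} those that share all semivalues. More recently, \cite{Fr26} showed that all cardinal-probabilistic interaction indices of order at most $k$, taken together, determine an $n$-player game only if $k\geq\lfloor n/2\rfloor$. He also showed that the ambiguity persists among convex games.

Restricted communication introduces a second unknown. In the model of \cite{My77}, players cooperate only along the edges of a graph. \cite{GoMoTe26} defined the \emph{Myerson interaction index} as the Shapley interaction index of the graph-restricted game and characterised it axiomatically. They also defined the \emph{network-induced interaction}, which is the change in interaction caused by the graph. In their example of the messages game on five nodes, this change is positive on the edges and negative on all other pairs, so the graph can be read from the table of interactions.

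The aim of this paper is to decide how far that observation extends: \emph{do the interactions of small coalitions determine the network, and how small can the coalitions be?} To our knowledge, this question has not been studied. For the Myerson--Taylor index of \cite{BuNgNgYi24} it is immediate once the order is at least three, because the entry of a pair is then, by definition, its dividend in the restricted game. The Myerson interaction of a pair, in contrast, is an average over all coalitions of the other players. It mixes the effect of a direct link with effects of either sign coming from the whole graph.

We show that triples are the threshold. If the game is strictly convex, different graphs never have the same interactions of orders two and three (Theorem~\ref{th:convex}). This holds for any number of players and needs no assumption on the graphs. If the game is only strictly superadditive but the graph is 3-connected, a pair is an edge exactly when the network-induced interactions of the triples containing it add up to zero (Theorem~\ref{th:formula}). Orders one and two do not suffice, even under both sets of assumptions (Theorem~\ref{th:pairs}). For strictly superadditive games on 2-connected graphs, no fixed order suffices (Theorem~\ref{th:noorder}).

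The paper is organised as follows. Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:recover} proves the two recovery theorems, and Section~\ref{sec:limits} presents the two counterexamples. Section~\ref{sec:concl} concludes. The longer construction is given in the Appendix.


\section{Preliminaries}
\label{sec:prelim}

\subsection{Coalitional games}

A \emph{game} on a finite set $N$ is a map $v:2^N\to\SR$ with $v(\emptyset)=0$. We write $n$, $s$, $t$ for the sizes of $N$, $S$, $T$, and we abbreviate $\{a\}$, $\{a,b\}$, $\{a,b,c\}$ to $a$, $ab$, $abc$. For $T\subseteq N\setminus S$, the \emph{$S$-derivative} of $v$ at $T$ is
\[
  \delta_S^v(T)\coloneqq\sum_{L\subseteq S}(-1)^{|S\setminus L|}\,v(T\cup L),
\]
and $\Delta_v(S)\coloneqq\delta^v_S(\emptyset)$ is the \emph{Harsanyi dividend} of $S$. The unanimity game of $T$ is denoted by $u_T$. The game that equals $1$ at $T$ and $0$ elsewhere is denoted by $1_T$.

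A game is \emph{symmetric} if $v(S)$ depends only on $s$. It is \emph{strictly superadditive} if $v(S\cup T)>v(S)+v(T)$ for all disjoint non-empty $S,T$. It is \emph{strictly convex} if $v(S\cup T)+v(S\cap T)>v(S)+v(T)$ whenever neither set contains the other. An example is the \emph{messages game} $v_m(S)=s(s-1)$.

A strictly convex game is strictly superadditive. Moreover, for $P\neq\emptyset$, its increment $v(R\cup P)-v(R)$ is strictly increasing in $R\subseteq N\setminus P$. Using this twice, for disjoint sets $K_1\ni x$ and $K_2\ni y$ we get
\begin{equation}\label{eq:merge}
  v(K_1\cup K_2)-v(K_1)-v(K_2)\geq\Delta_v(xy),
\end{equation}
with equality only if $K_1$ and $K_2$ are singletons.

\subsection{Shapley Interaction Index}

The \emph{Shapley interaction index} \citep{GrRo99} of a non-empty coalition $S$ is
\begin{equation}\label{eq:SI}
  SI^v(S)\coloneqq\sum_{T\subseteq N\setminus S}\frac{(n-t-s)!\,t!}{(n-s+1)!}\,\delta_S^v(T),
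\end{equation}
and $s$ is called its \emph{order}. At order one it is the Shapley value. Let $f_v$ be the multilinear extension of $v$ \citep{Ow72}, and let $\partial_S$ denote differentiation with respect to the variables in $S$. The weights in \eqref{eq:SI} are beta integrals, so \citep[see][]{GrMaRo00}
\begin{equation}\label{eq:integral}
  SI^v(S)=\int_0^1\partial_Sf_v(p\one)\,dp=\int_0^1\Ep\big[\delta_S^v(T)\big]\,dp.
\end{equation}
Here $\one=(1,\dots,1)$, and under $\Ep$ each eligible player belongs to $T$ independently with probability $p$. We record two direct consequences.

\begin{lemma}\label{lem:identities}
Let $v$ be a game and $\emptyset\neq S\subseteq N$.
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle\sum_{c\notin S}SI^v(S\cup c)=\delta_S^v(N\setminus S)-\Delta_v(S)$.
\item For distinct $c,x\notin S$, with $T$ a random subset of $N\setminus(S\cup cx)$,
\[
  SI^v(S\cup c)-SI^v(S\cup x)=\int_0^1\Ep\big[\delta_S^v(T\cup c)-\delta_S^v(T\cup x)\big]\,dp.
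\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), integrate $\sum_{c\notin S}\partial_{S\cup c}f_v(p\one)=\frac{d}{dp}\partial_Sf_v(p\one)$. For (ii), write $g_L=\delta_S^v(T\cup L)$. Given $T$, the integrand of $SI^v(S\cup c)$ in \eqref{eq:integral} is $(1-p)(g_c-g_\emptyset)+p(g_{cx}-g_x)$. Subtracting the same expression with $c$ and $x$ exchanged leaves $g_c-g_x$.
\end{proof}

\subsection{Graphs and the Myerson Interaction Index}

Graphs $\G=(N,E)$ are simple and undirected, and two graphs are equal when they have the same edges. The \emph{components} of a coalition $S$ are those of the induced subgraph $\G_S$, and $\cK_\G(S)$ is the set of them. In a connected graph, a node $c$ \emph{separates} $a$ from $b$ if they lie in different components of $N\setminus c$. Such a node is a \emph{cut node}. A graph is \emph{$j$-connected} if $n>j$ and it stays connected whenever fewer than $j$ nodes are removed.

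The \emph{restricted game} \citep{My77} is $v^\G(S)\coloneqq\sum_{C\in\cK_\G(S)}v(C)$. We call $w\coloneqq v-v^\G$ the \emph{loss game}. If $v$ is strictly superadditive, then $w(S)\geq0$, with equality exactly when $S$ is connected or empty.

Following \cite{GoMoTe26}, the \emph{Myerson interaction index} and the \emph{network-induced interaction} are
\[
  MI^{v,\G}(S)\coloneqq SI^{v^\G}(S),\qquad
  NI^{v,\G}(S)\coloneqq MI^{v,\G}(S)-SI^v(S)=-SI^w(S).
\]
We use their Proposition~1, which we call \emph{locality}: $MI^{v,\G}(S)=0$ if $S$ meets two components of $\G$, and $MI^{v,\G}(S)=MI^{v|_C,\G_C}(S)$ if $S$ lies in the component $C$.


\section{Recovering the network}
\label{sec:recover}

We begin with two conservation laws. The first shows that a connected network changes the total pairwise interaction of a player only if that player is a cut node.

\begin{proposition}\label{prop:conservation}
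Let $v$ be a game and $\G$ a connected graph, with loss game $w$. For all distinct $a,b\in N$,
\begin{align}
  \sum_{c\neq a}NI^{v,\G}(ac)&=w(N\setminus a),\label{eq:law2}\\
  \sum_{c\notin ab}NI^{v,\G}(abc)&=w(ab)+w(N\setminus a)+w(N\setminus b)-w(N\setminus ab).\label{eq:law3}
\end{align}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:identities}(i) to $w$, which vanishes at $N$ and at singletons.
\end{proof}

\begin{example}
Take the messages game on the graph with edges $12$, $13$, $24$, $34$, $35$, as in \cite{GoMoTe26}. Then
\begin{align*}
  \tfrac12v_m^\G={}&u_{12}+u_{13}+u_{24}+u_{34}+u_{35}+u_{123}+u_{124}+u_{134}+u_{234}\\
  &+u_{135}+u_{345}-2u_{1234}+u_{1235}+u_{2345}-u_N .
\end{align*}
The network-induced interactions of player $1$ with $2,3,4,5$ are $\frac56,\frac{11}6,-\frac{11}6,-\frac56$, with sum $0$. Those of the cut node $3$ with $1,2,4,5$ are $\frac{11}6,-\frac12,\frac{11}6,\frac{17}6$, with sum $6=w(N\setminus3)$.\footnote{The expansion gives $MI(14)=\frac16$ and $MI(15)=MI(45)=\frac76$. Table~2 of that paper prints $1.33$ and $0.50$ for these entries, which is incompatible with \eqref{eq:law2}. The signs of the network-induced interactions are unaffected.}
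\end{example}

In a 3-connected graph the second law isolates the edges.

\begin{theorem}\label{th:formula}
Let $v$ be strictly superadditive and let $\G=(N,E)$ be 3-connected. For all distinct $a,b\in N$,
\[
  \sum_{c\notin ab}NI^{v,\G}(abc)=
  \begin{cases}
    0,&\text{if }ab\in E,\\
    \Delta_v(ab)>0,&\text{if }ab\notin E.
  \end{cases}
\]
In particular, the network-induced interactions of triples determine $\G$ among 3-connected graphs, without further knowledge of $v$.
\end{theorem}

\begin{proof}
The coalitions $N\setminus a$, $N\setminus b$ and $N\setminus ab$ are connected, so the right-hand side of \eqref{eq:law3} is $w(ab)$.
\end{proof}

For a general graph, the other terms of \eqref{eq:law3} can offset $w(ab)$. Theorem~\ref{th:noorder} will show that this can really hide the graph. We next develop the properties that prevent it when the game is strictly convex.

\subsection{Properties}

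\begin{definition}[Route]
Let $a,b$ be distinct members of a coalition $K$. An \emph{$ab$-route in $K$} is a component of $K\setminus ab$ that contains a neighbour of $a$ and a neighbour of $b$. If $K$ is not mentioned, then $K=N$.
\end{definition}

Suppose that $K$ is connected, and let $R$ be the union of the $ab$-routes in $K$. Let $P_a$ consist of $a$ and the components of $K\setminus ab$ that contain no neighbour of $b$. Define $P_b$ symmetrically. Then $K$ is the disjoint union of $P_a$, $R$ and $P_b$. Moreover, $R\cup P_b$ is the component of $b$ in $K\setminus a$, and $R\cup P_a$ is the component of $a$ in $K\setminus b$.

The next proposition is a local form of the inheritance of convexity on cycle-complete graphs, due to \cite{NoBo91}.

\begin{proposition}\label{prop:routes}
Let $T\subseteq N\setminus ab$. If $a$ and $b$ lie in different components of $T\cup ab$, then $\delta_{ab}^{v^\G}(T)=0$. If they lie in the same component $K$, then
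\begin{equation}\label{eq:routes}
  \delta_{ab}^{v^\G}(T)=v(K)-v(R\cup P_a)-v(R\cup P_b)+v^\G(R).
\end{equation}
This number is positive if $v$ is strictly convex and there is at most one $ab$-route in $K$.
\end{proposition}

\begin{proof}
A component of $T\cup ab$ that misses $a$ or $b$ contributes nothing to the derivative. In the second case we have
\begin{align*}
  v^\G(K\setminus a)&=v(R\cup P_b)+v^\G(P_a\setminus a),\\
  v^\G(K\setminus b)&=v(R\cup P_a)+v^\G(P_b\setminus b),\\
  v^\G(K\setminus ab)&=v^\G(R)+v^\G(P_a\setminus a)+v^\G(P_b\setminus b),
\end{align*}
which gives \eqref{eq:routes}. With at most one route, $v^\G(R)=v(R)$. Strict convexity then applies to $R\cup P_a$ and $R\cup P_b$.
\end{proof}

If $c$ separates $a$ from $b$, then every $ab$-route in any coalition contains $c$, so there is at most one. This allows us to compare a cut node with the other players.

\begin{proposition}\label{prop:cut}
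Let $v$ be strictly convex and $\G$ connected.
\begin{enumerate}[label=(\roman*)]
\item If $c$ separates $a$ from $b$ and $x\notin abc$, then $MI^{v,\G}(abc)\geq MI^{v,\G}(abx)$. Equality holds if and only if $x$ also separates $a$ from $b$.
\item If $A$ is a component of $N\setminus c$ and $x\notin A\cup c$, then
\[
  \sum_{a\in A}MI^{v,\G}(ac)>\sum_{a\in A}MI^{v,\G}(ax).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
All derivatives below are those of $v^\G$.

(i) Let $T\subseteq N\setminus\{a,b,c,x\}$. By Proposition~\ref{prop:routes}, $\delta_{ab}(T\cup x)=0$ and $\delta_{ab}(T\cup c)\geq0$. The latter is positive exactly when $T\cup abc$ contains a path from $a$ to $b$. Some $T$ has this property if and only if $x$ does not separate $a$ from $b$. Lemma~\ref{lem:identities}(ii) gives the claim.

(ii) Let $a\in A$ and $T\subseteq N\setminus acx$. Every edge leaving $A$ ends at $c$, so $\delta_a(T\cup x)=\delta_a(T\cap A)$. Each $b\in T\setminus A$ is separated from $a$ by $c$, so $\delta_{ab}\geq0$ everywhere. Adding these players one at a time gives $\delta_a(T\cup c)\geq\delta_a((T\cap A)\cup c)$.

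Define a game on $A$ by $h(L)=v^\G(L\cup c)-v^\G(L)-v(c)$. By the two relations just obtained, Lemma~\ref{lem:identities}(ii) and \eqref{eq:integral},
\[
  MI^{v,\G}(ac)-MI^{v,\G}(ax)\geq SI^h(a).
\]
The Shapley values on the right add up to $h(A)=v(A\cup c)-v(A)-v(c)>0$.
\end{proof}

The last property is a converse of locality.

\begin{proposition}\label{prop:components}
Let $v$ be strictly convex and $\G$ connected, and let $\{A,B\}$ be a partition of $N$ into non-empty sets. Then $MI^{v,\G}(S)\neq0$ for some pair or triple $S$ that meets both $A$ and $B$.
\end{proposition}

\begin{proof}
Suppose not. Call two players \emph{opposite} if one is in $A$ and the other in $B$. If one side were a singleton $b$, Lemma~\ref{lem:identities}(i) would give $0=v(N)-v^\G(N\setminus b)-v(b)$, against strict superadditivity. Hence $|A|,|B|\geq2$.

If $a,b$ are opposite and non-adjacent, the same lemma gives $\delta^{v^\G}_{ab}(N\setminus ab)=0$. Thus, by Proposition~\ref{prop:routes},
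\begin{equation}\label{eq:tworoutes}
  \text{opposite non-adjacent players have at least two routes.}
\end{equation}
It follows that $\G$ has no cut node $c$. Otherwise, players in different components of $N\setminus c$ could not be opposite, and all of $N\setminus c$ would lie on one side.

\smallskip\noindent\textbf{Case 1.} All opposite players are adjacent. Then $w$ is a non-negative combination of games $1_T$ with $T$ non-empty and contained in one side. Suppose $T\subseteq A$, and put $g(p)=p^t(1-p)^{|A|-t}$ and $h(p)=(1-p)^{|B|}$. Since $g(0)=0$ and $h'(1)=0$, formula \eqref{eq:integral} gives
\[
  \sum_{a\in A,\,b\in B}SI^{1_T}(ab)=\int_0^1g'h'\,dp=-\int_0^1gh''\,dp\leq0.
\]
The same holds for $T\subseteq B$. Hence $\sum_{a,b}MI^{v,\G}(ab)\geq\sum_{a,b}SI^v(ab)>0$, a contradiction.

\smallskip\noindent\textbf{Case 2.} Some opposite players $a,b$ are non-adjacent. As there is no cut node, all components of $N\setminus ab$ are routes. There are at least two of them, and their union meets both sides. We can therefore choose a route $K$ each of whose nodes has an opposite node in another route. Indeed, if some route meets both sides, any other route will do, and otherwise every route will do.

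Let $x\in K$, and let $y$ be an opposite node in another route. By \eqref{eq:tworoutes} there are at least two $xy$-routes, and each contains $a$ or $b$. So $a$ and $b$ lie in different components of $N\setminus xy$. Consequently, every path from $a$ to $b$ with interior in $K$ passes through $x$.

A shortest such path thus contains all of $K$. It has no chords, so all nodes of $K$ have degree two. Some edge $ij$ of this path joins opposite players, and one of its ends lies in $K$. Hence every coalition containing $ij$ has at most one $ij$-route. Proposition~\ref{prop:routes} gives $MI^{v,\G}(ij)>0$, a contradiction.
\end{proof}

\subsection{Strictly convex games}

\begin{theorem}\label{th:convex}
Let $v$ be a strictly convex game on $N$, and let $\G=(N,E)$ and $\G'=(N,E')$ be any two graphs. If $MI^{v,\G}(S)=MI^{v,\G'}(S)$ for all coalitions $S$ with two or three players, then $\G=\G'$.
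\end{theorem}

\begin{proof}
We recover first the components, then the way in which each node divides its component, and finally the edges.

\smallskip\noindent\textbf{Step 1: components.}
Suppose that a component $C$ of $\G$ meets a component $C'$ of $\G'$ without being contained in it. By locality in $\G'$, all pairs and triples meeting both $C\cap C'$ and $C\setminus C'$ have zero interaction. By locality in $\G$, this contradicts Proposition~\ref{prop:components} for $(v|_C,\G_C)$. Exchanging the graphs, we see that they have the same components. By locality again, we may assume that both are connected.

Let $d=v^\G-v^{\G'}$. This game vanishes at $N$ and at singletons. The number $d(ab)$ equals $\Delta_v(ab)>0$ if $ab\in E\setminus E'$, equals $-\Delta_v(ab)$ if $ab\in E'\setminus E$, and is zero otherwise. Since $SI^d$ vanishes on pairs and triples, Lemma~\ref{lem:identities}(i) gives
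\begin{equation}\label{eq:data}
  d(N\setminus a)=0\quad\text{and}\quad\delta^d_{ab}(N\setminus ab)=d(ab)
  \qquad\text{for all distinct }a,b.
\end{equation}

\smallskip\noindent\textbf{Step 2: two observations.}
Call a node $a$ \emph{settled} if $\cK_\G(N\setminus a)=\cK_{\G'}(N\setminus a)$. By \eqref{eq:data} and strict superadditivity,
\begin{equation}\label{eq:refine}
  \text{$a$ is settled as soon as one of these partitions refines the other.}
\end{equation}

If $a$ and $b$ are both settled, then the sets $P_a$, $P_b$ and $R=R_{ab}$ associated with $K=N$ are the same in both graphs. So \eqref{eq:routes} and \eqref{eq:data} give
\begin{equation}\label{eq:balance}
  d(R_{ab})=d(ab).
\end{equation}
Call a pair \emph{tied} in a graph if it is an edge or has at least two routes. No node separates a tied pair. We claim that
\begin{equation}\label{eq:tied}
  \text{a pair of settled nodes is tied in $\G$ if and only if it is tied in $\G'$.}
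\end{equation}
Indeed, suppose that $ab$ is not tied in $\G'$. Then $d(R_{ab})=v^\G(R_{ab})-v(R_{ab})\leq0\leq d(ab)$. By \eqref{eq:balance} both numbers vanish, so $ab$ is not tied in $\G$. The converse is symmetric.

\smallskip\noindent\textbf{Step 3: every node is settled.}
Suppose not. Choose a node $c$ and a set $A$ that is a component of $N\setminus c$ in exactly one of the graphs, with $|A|$ minimal over all such choices. By symmetry we may assume that this graph is $\G$.

Let $a\in A$. The set $N\setminus A$ is connected in $\G$, so all $\G$-components of $N\setminus a$ but one are proper subsets of $A$. By minimality, these are also $\G'$-components of $N\setminus a$. Hence $a$ is settled, by \eqref{eq:refine}.

By \eqref{eq:tied}, every edge of $\G_A$ is then tied in $\G'$. Therefore, for each $z\notin A$, the set $A$ lies in a single $\G'$-component $A'_z$ of $N\setminus z$. It also lies in a single $\G$-component $A_z$. Since $A'_c\neq A$, there is an edge $ax\in E'$ with $a\in A$ and $x\notin A\cup c$. Such an edge is not in $E$. We claim that
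\begin{equation}\label{eq:claim}
  c\notin A'_x\quad\text{for every such edge }ax.
\end{equation}

Assume instead that $c\in A'_x$, and let $b\notin A'_x\cup x$. Then $b\notin A\cup c$. So $c$ separates $a$ from $b$ in $\G$, while $x$ separates them in $\G'$. Proposition~\ref{prop:cut}(i) yields
\[
  MI^{v,\G}(abc)\geq MI^{v,\G}(abx)=MI^{v,\G'}(abx)\geq MI^{v,\G'}(abc)=MI^{v,\G}(abc).
\]
By its equality case, $x$ separates $a$ from $b$ in $\G$ too. This proves $A_x\subseteq A'_x$.

Now apply \eqref{eq:routes} to the pair $ax$ in both graphs, with $K=N$. The set $P=P_a$ is the same in both, because $a$ is settled. The unions of the routes are $R=A_x\setminus P$ and $R'=A'_x\setminus P$, so $R\subseteq R'$. In $\G$ there is only one route, since $c$ separates $a$ from $x$. By convexity and $v^{\G'}\leq v$,
\[
  \delta^d_{ax}(N\setminus ax)=\big[v(R'\cup P)-v^{\G'}(R')\big]-\big[v(R\cup P)-v(R)\big]\geq0.
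\]
By \eqref{eq:data}, however, this number equals $d(ax)<0$. This proves \eqref{eq:claim}.

Take a shortest path in $\G'$ from $A$ to $c$. By \eqref{eq:claim}, every $\G'$-neighbour $x\notin A\cup c$ of $A$ lies on this path, and so it must be the second node. Hence there is exactly one such $x$, and $c$ is not a $\G'$-neighbour of $A$. It follows that $A=A'_x$.

Thus $A$ is a component of $N\setminus c$ in $\G$ and of $N\setminus x$ in $\G'$. By Proposition~\ref{prop:cut}(ii), the sum $\sum_{a\in A}[MI(ac)-MI(ax)]$ is positive in $\G$ and negative in $\G'$. This contradicts the hypothesis.

\smallskip\noindent\textbf{Step 4: edges.}
Suppose that $E\neq E'$. Among the edges that belong to exactly one graph, choose $ab$ with the smallest dividend $\omega=\Delta_v(ab)$. We may assume $ab\in E\setminus E'$. Write $R=R_{ab}$.

Let $x,y$ lie in different $\G$-components of $R$. Then $xy\notin E$, and every $xy$-route in $\G$ contains $a$ or $b$. Since $ab\in E$, there is only one such route. So $xy$ is not tied in $\G$, and \eqref{eq:tied} gives $xy\notin E'$. Thus no edge of $\G'$ joins different $\G$-components of $R$, and \eqref{eq:balance} becomes
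\[
  \omega=\sum_{K\in\cK_\G(R)}\big[v(K)-v^{\G'}(K)\big].
\]
All terms are non-negative and $\omega>0$. So some $K$ splits into non-empty sets $K_1,K_2$ with no $\G'$-edge between them. As $K$ is connected in $\G$, some edge $xy\in E\setminus E'$ joins $K_1$ to $K_2$. By \eqref{eq:merge} and the choice of $ab$,
\[
  \omega\geq v(K)-v(K_1)-v(K_2)\geq\Delta_v(xy)\geq\omega.
\]
Hence $K=xy$ and $\Delta_v(xy)=\omega$. The singletons $x$ and $y$ are therefore $ab$-routes in $\G'$. That is, the $\G'$-neighbours of each are exactly $a$ and $b$.

The edge $xy\in E\setminus E'$ also has the smallest dividend, so the same argument applies to it. It produces two nodes whose $\G'$-neighbours are exactly $x$ and $y$, and these can only be $a$ and $b$. Since $\G'$ is connected, $N=\{a,b,x,y\}$ and $E'=\{ax,xb,by,ya\}$. By \eqref{eq:data}, $d$ now vanishes on all coalitions other than pairs, and \eqref{eq:SI} gives
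\[
  SI^d(ab)=\tfrac13\big[d(ab)+d(xy)\big]-\tfrac16\big[d(ax)+d(xb)+d(by)+d(ya)\big]\geq\tfrac23\omega>0.
\]
This last contradiction shows that $E=E'$.
\end{proof}


\section{Networks that interaction does not detect}
\label{sec:limits}

Pairs cannot be omitted from Theorem~\ref{th:convex}: in the messages game, all triples have zero interaction both in the empty graph and in the complete graph. Triples cannot be omitted either, even if the Myerson value is added to the data.

\begin{theorem}\label{th:pairs}
There are a symmetric strictly convex game $v$ on $25$ players and a non-complete 3-connected graph $\G$ such that $NI^{v,\G}(S)=0$ whenever $1\leq|S|\leq2$. Thus $\G$ and the complete graph have the same Myerson interactions of orders one and two.
\end{theorem}

\begin{proof}
The players are the cells of a $5\times5$ board, and two cells are adjacent if they share a row or a column. A disconnected coalition splits into two parts that use disjoint rows and disjoint columns. Its size is therefore at most $ij+(5-i)(5-j)\leq17$ for some $1\leq i,j\leq4$. Size $17$ is attained only by the sets $T_z$ formed by a cell $z$ and its $16$ non-neighbours. In particular, $\G$ is 3-connected.

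The automorphisms of $\G$ are transitive on nodes, on edges and on non-adjacent pairs. For a symmetric game $v$, let $\lambda(v)$ be the common value of $NI^{v,\G}$ on non-adjacent pairs. The values of $NI^{v,\G}$ on singletons are equal and add up to $v^\G(N)-v(N)=0$, so they vanish. If $\lambda(v)=0$, then \eqref{eq:law2} shows that $NI^{v,\G}$ also vanishes on edges.

The map $\lambda$ is linear. It is therefore enough to find symmetric convex games $g_1,g_2$ with $\lambda(g_1)<0<\lambda(g_2)$. Adding a suitable non-negative multiple of one of them to $v_m$ then gives the required game. Fix non-adjacent players $a,b$.

Let $g_1(S)=\max\{s-1,0\}$. If $a,b$ lie in a connected coalition with $r$ routes, then $r\geq1$ and \eqref{eq:routes} equals $1-r$. Hence $MI^{g_1,\G}(ab)\leq0<SI^{g_1}(ab)$, and $\lambda(g_1)<0$.

Let $g_2(S)=\max\{s-16,0\}$. Its loss game is $\sum_z1_{T_z}$. Of the sets $T_z$, eleven contain both $a$ and $b$, twelve contain exactly one of them, and two contain neither. By \eqref{eq:SI},
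\[
  \lambda(g_2)=-\frac{11\cdot8!\,15!-12\cdot7!\,16!+2\cdot6!\,17!}{24!}
  =\frac{184\cdot6!\,15!}{24!}>0.\qedhere
\]
\end{proof}

Theorem~\ref{th:formula} assumes 3-connectivity and Theorem~\ref{th:convex} assumes strict convexity. For any strictly superadditive game, the complete list of Myerson interactions still determines the graph, because it determines $v^\G$. The next result shows that no fixed part of the list does so.

\begin{theorem}\label{th:noorder}
For every $k\geq1$ there are a strictly superadditive game $v$ and two different 2-connected graphs $\G,\G'$ on its player set such that $MI^{v,\G}(S)=MI^{v,\G'}(S)$ whenever $1\leq|S|\leq k$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}


\section{Conclusions}
\label{sec:concl}

Low-order interactions do not identify a game, but for a given strictly convex game they identify the network. Pairs and triples always suffice in that case, and they therefore also fix the Myerson interactions of all larger coalitions. For strictly superadditive games, triples suffice among 3-connected graphs, whereas no fixed order suffices among 2-connected graphs.

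These results bear on the interpretation of network-induced interaction. A table of zeros for players and pairs is compatible with a strictly convex game in which two thirds of the links are missing. If the table is also zero for triples, then communication in such a game is unrestricted.

Several questions remain open. Theorem~\ref{th:convex} proves uniqueness, but it does not provide an efficient reconstruction procedure for general graphs. We do not know whether pairs suffice for particular games, such as the messages game. Finally, the conservation laws depend on the uniform weight in \eqref{eq:integral}, so the Banzhaf version of the problem requires a different argument.


\appendix

\section{Two networks with the same interactions up to order $k$}
\label{app}

We prove Theorem~\ref{th:noorder}. Both graphs are rings of large cliques, and one is obtained from the other by reversing every clique. The fraction of a clique that belongs to a random coalition is close to the parameter $p$ in \eqref{eq:integral}. We let the worth of the links depend on these fractions, in such a way that the difference between the graphs integrates to zero.

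\medskip\noindent\textbf{Auxiliary functions.}
Fix $k$. We construct an integer $L\geq k+3$ and smooth functions $\psi,\chi,\theta$ on $\SR$, with compact support in $(0,1)$, such that
\begin{gather}
  \int\psi\,dp=\int\chi\,dp=0,\qquad\int p\,\psi\,dp=\tfrac13,\qquad\int p\,\chi\,dp=-\tfrac13,\label{eq:low}\\
  \int p^j\psi\,dp=\int p^j\chi\,dp=\int p^j\theta\,dp=0
  \quad\text{for }2L-k-2\leq j\leq2L.\label{eq:high}
\end{gather}

Take smooth probability densities $\beta_0,\beta_1$ with compact support in $(0,1)$, with means $\frac12$ and $\frac{41}{42}$, and with $\beta_0\leq\frac{15}{14}$. Put $\psi_0=\frac7{10}(\beta_1-\beta_0)$ and $\chi_0(p)=\psi_0(1-p)$. These functions satisfy \eqref{eq:low} and are at least $-\frac34$. Let $\theta_0\geq0$ be smooth, compactly supported in $(0,1)$, and equal to $3$ on their supports.

Choose $\tau<\tau'<1$ such that all three supports lie in $(0,\tau)$. The powers of $p$ are linearly independent on $(\tau',1)$. So there are smooth functions $b_0,\dots,b_{k+2}$, compactly supported there, such that for $0\leq i,j\leq k+2$ the integral $\int p^ib_j\,dp$ is $1$ if $i=j$ and $0$ otherwise. Put $J=2L-k-2$, and replace each $\varphi_0\in\{\psi_0,\chi_0,\theta_0\}$ by
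\[
  \varphi=\varphi_0-\frac{d^2}{dp^2}\Bigg[p^{2-J}\sum_{j=0}^{k+2}
  \frac{\int q^{J+j}\varphi_0(q)\,dq}{(J+j)(J+j-1)}\;b_j(p)\Bigg].
\]
Two integrations by parts show that this preserves \eqref{eq:low} and achieves \eqref{eq:high}. As $L\to\infty$, the correction is uniformly $O((\tau/\tau')^J)$. We fix $L$ so large that it is smaller than $1/(10L)$ in absolute value.

Let $\zeta=\chi-\psi$. Choose a smooth function $\kappa$ with $|\kappa|\leq\frac1{10}$ and $\kappa(x)=x$ near $0$, and set $\eta(y,y')=\chi(y)+\kappa\big(\zeta(y')-\zeta(y)\big)$. Then
\begin{equation}\label{eq:eta}
  \eta(y,y')=\psi(y)+\zeta(y')\quad\text{near the diagonal }y=y'.
\end{equation}
We also regard $\psi,\chi,\theta$ as functions of $(y,y')$ that depend only on $y$. With $\mu=\min\{\psi,\chi,\eta\}$, the construction gives
\begin{equation}\label{eq:bounds}
  \mu>-1,\qquad\theta>-\frac1{4L},\qquad\max\Big\{\theta-2,\ \mu+\frac14\Big\}>0
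  \qquad\text{on }[0,1]^2.
\end{equation}

\medskip\noindent\textbf{Passage to finite cliques.}
For a smooth function $\varphi$ on $[0,1]^2$, let $\Lambda\varphi$ be the vector of the integrals
\[
  \int_0^1p^j\,(\partial_y^a\partial_{y'}^b\varphi)(p,p)\,dp,\qquad a+b\leq k,\quad0\leq j\leq2L.
\]
Let $\cB_m\varphi$ be the Bernstein polynomial of $\varphi$ of degree $m$ in each variable. As $m\to\infty$, every partial derivative of $\cB_m\varphi$ converges uniformly to that of $\varphi$ \citep{Ki51}. Hence $\Lambda\cB_m\varphi\to\Lambda\varphi$.

Choose finitely many smooth functions $\varphi_\nu$ whose images form a basis of the range of $\Lambda$. For large $m$, the vectors $\Lambda\cB_m\varphi_\nu$ also form a basis of that range. So $\Lambda\varphi-\Lambda\cB_m\varphi=\sum_\nu c_\nu\Lambda\cB_m\varphi_\nu$, with coefficients $c_\nu\to0$. The function $\hat\varphi=\varphi+\sum_\nu c_\nu\varphi_\nu$ is then uniformly close to $\varphi$ and satisfies exactly
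\begin{equation}\label{eq:transfer}
  \Lambda\cB_m\hat\varphi=\Lambda\varphi.
\end{equation}
Fix $m\geq k$ so large that $\hat\psi,\hat\chi,\hat\eta,\hat\theta$ are defined and still satisfy \eqref{eq:bounds}.

\medskip\noindent\textbf{The graphs and the game.}
The player set is the disjoint union of the sets $Q_i=Y_i\cup\{l_i,r_i\}$, for $i\in\SZ_L$, where $|Y_i|=m$. Each $Q_i$ is a clique in both graphs. The other edges of $\G$ are the links $\{r_i,l_{i+1}\}$, and those of $\G'$ are the links $\{l_i,r_{i+1}\}$. The graphs are different. Both have a Hamiltonian cycle, so they are 2-connected.

Given a coalition $S$, we also write $l_i,r_i\in\{0,1\}$ for the indicators that these players belong to $S$. Put
\[
  y_i=\frac{|S\cap Y_i|}{m},\qquad\sigma_i=l_i+r_i,\qquad I(S)=\{i:S\cap Q_i\neq\emptyset\}.
\]
Write $\hat\varphi_i$ for $\hat\varphi(y_i,y_{i+1})$, and define
\[
  W_i=\begin{cases}
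    1+\hat\psi_i,&\text{if }(\sigma_i,\sigma_{i+1})=(1,1),\\
    1+\hat\chi_i,&\text{if }(\sigma_i,\sigma_{i+1})=(1,2),\\
    1+\hat\eta_i,&\text{if }(\sigma_i,\sigma_{i+1})=(2,1),\\
    1,&\text{otherwise,}
  \end{cases}
  \qquad\Theta=-1+\sum_i\hat\theta_i.
\]
By \eqref{eq:bounds}, $W_i>0$. For $S\neq\emptyset$, let
\[
  v(S)=M\sum_i|S\cap Q_i|^2+\frac{|I(S)|-1}3+\sum_{i:\,\{i,i+1\}\subseteq I(S)}W_i
  +\begin{cases}\Theta,&\text{if }I(S)=\SZ_L,\\0,&\text{otherwise,}\end{cases}
\]
where the constant $M>0$ is chosen next.

\medskip\noindent\textbf{Strict superadditivity.}
Let $S,T$ be disjoint and non-empty. If they meet a common clique, the first term contributes at least $2M$ to $v(S\cup T)-v(S)-v(T)$. The other terms do not depend on $M$, so a large $M$ makes all these differences positive.

Suppose now that $I(S)\cap I(T)=\emptyset$. Call $i$ a \emph{boundary} index if $\{i,i+1\}$ meets both $I(S)$ and $I(T)$. The difference equals $\frac13$, plus $W_i$ for each boundary index, plus $\Theta$ if $I(S\cup T)=\SZ_L$, all evaluated at $S\cup T$. It is clearly positive when $\Theta$ is absent.

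When $\Theta$ is present, there are at least two boundary indices $i,j$, and we use \eqref{eq:bounds}. If $\hat\theta_i>2$ or $\hat\theta_j>2$, then $\Theta>0$. Otherwise $W_i,W_j>\frac34$, while $\Theta>-\frac54$. In both cases the difference is positive.

\medskip\noindent\textbf{The restricted games.}
If $S$ lacks at least two links of $\G$, each of its components occupies a proper arc of the ring. Otherwise $S$ is connected and meets every clique. Therefore
\begin{align*}
  v^\G(S)={}&M\sum_i|S\cap Q_i|^2+\sum_ir_il_{i+1}\big(\tfrac13+W_i\big)\\
  &+\sum_j(W_j+\Theta)(1-r_jl_{j+1})\prod_{i\neq j}r_il_{i+1}
  +\big(\Theta-\tfrac13\big)\prod_ir_il_{i+1}.
\end{align*}
The formula for $v^{\G'}$ is obtained by exchanging every $l_i$ with $r_i$. The first and last terms cancel in $d=v^\G-v^{\G'}$. Write $d=d_1+d_2$, where $d_1$ comes from the second term and $d_2$ from the third.

Put $e_i=r_i-l_i$, $\pi_i=l_ir_i$ and $D_i=r_il_{i+1}-l_ir_{i+1}$. The contributions to $D_i$ of the cases $(\sigma_i,\sigma_{i+1})=(1,2)$ and $(2,1)$ are $e_i\pi_{i+1}$ and $-\pi_ie_{i+1}$. The remainder comes from the case $(1,1)$. Thus
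\begin{equation}\label{eq:d1}
  d_1=\sum_i\Big[\big(\tfrac43+\hat\psi_i\big)D_i+(\hat\chi_i-\hat\psi_i)\,e_i\pi_{i+1}
  -(\hat\eta_i-\hat\psi_i)\,\pi_ie_{i+1}\Big].
\end{equation}
In $W_j+\Theta$ the constants $1$ and $-1$ cancel. Distinguishing the three possible values of $(r_j,l_{j+1})$, we see that $d_2$ is a linear combination of products $\hat\varphi_iZ$. Here $\varphi\in\{\psi,\chi,\eta,\theta\}$, and $Z$ is a multilinear monomial in the variables $l,r$ of degree between $2L-2$ and $2L$.

\medskip\noindent\textbf{The interactions.}
In the multilinear extension of $d$, set all variables of $Y_i$ equal to a real variable $y_i$. This turns each $\hat\varphi_i$ into $\cB_m\hat\varphi(y_i,y_{i+1})$. Call the resulting polynomial $\hat F(l,r,y)$.

The game $d$ is symmetric within each $Y_i$. So, by \eqref{eq:integral}, $SI^d(S)$ is a positive multiple of $\int_0^1\partial^\alpha\hat F(p\one)\,dp$, for a partial derivative $\partial^\alpha$ of order $|S|$. If $|S|\leq k$, then \eqref{eq:transfer} shows that this integral is unchanged when every $\cB_m\hat\varphi$ is replaced by $\varphi$. Let $F_1$ and $F_2$ be the smooth functions obtained in this way from $d_1$ and $d_2$. It remains to prove that
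\begin{equation}\label{eq:goal}
  \int_0^1\partial^\alpha F_1(p\one)\,dp=\int_0^1\partial^\alpha F_2(p\one)\,dp=0
  \qquad\text{for }|\alpha|\leq k.
\end{equation}
Only a neighbourhood of the diagonal matters here, so we may use \eqref{eq:eta}.

The function $F_2$ is then a linear combination of products $\varphi(y_i)Z$ with $\varphi\in\{\psi,\chi,\theta\}$. Each product contributes either zero or a multiple of $\int\varphi^{(a)}(p)\,p^{\deg Z-b}\,dp$, with $a+b\leq k$. This vanishes by integration by parts and \eqref{eq:high}.

For $F_1$, formulas \eqref{eq:eta} and \eqref{eq:d1} give
\[
  F_1=\sum_i\Big[\big(\tfrac43+\psi(y_i)\big)D_i+\zeta(y_i)\,e_i(\pi_{i+1}-\pi_{i-1})\Big].
\]
Let $\xi=(l,r,y)$ be close to the origin, and add $p$ to every coordinate. Then $e_i$ is unchanged, $D_i$ increases by $p(e_i-e_{i+1})$, and $\pi_{i+1}-\pi_{i-1}$ increases by $p(\sigma_{i+1}-\sigma_{i-1})$.

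For small $y_i$, the functions $\psi(y_i+p)$ and $\zeta(y_i+p)$ of $p$ are still supported in $(0,1)$. By \eqref{eq:low}, both have integral $0$, and their first moments are $\frac13$ and $-\frac23$. Hence
\[
  \int_0^1F_1(\xi+p\one)\,dp
  =\frac43\sum_iD_i+\sum_i(e_i-e_{i+1})-\frac23\sum_ie_i(\sigma_{i+1}-\sigma_{i-1}).
\]
The middle sum is zero. Moreover, $2D_i=e_i\sigma_{i+1}-\sigma_ie_{i+1}$, so $2\sum_iD_i=\sum_ie_i(\sigma_{i+1}-\sigma_{i-1})$, and the other two terms cancel. The integral therefore vanishes for all $\xi$ near the origin. Differentiating at $\xi=0$ proves \eqref{eq:goal}.

Consequently, $MI^{v,\G}(S)-MI^{v,\G'}(S)=SI^d(S)=0$ whenever $1\leq|S|\leq k$. \qed

\end{document}
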